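# Per-Context Weights Govern Generalization in In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letey, Zavatone-Veth, Lu and Pehlevan derived a high-dimensional formula for the in-context learning (ICL) error of linear attention under pretrain–test task mismatch. Their derivation is partly heuristic, takes the tokens to be isotropic, and treats all pretraining contexts as interchangeable. We prove an error formula without these restrictions. It allows an arbitrary list of pretraining tasks, noise levels and context lengths, anisotropic tokens, covariate shift at test time, and exactly zero ridge. It holds for each individual test task with error $d^{-1/2+\varepsilon}$, and the exponent $1/2$ is optimal. The formula assigns a separate weight to each pretraining context. For Gaussian task pools of large effective rank the weights coincide, which proves the earlier formula and extends it to anisotropic tokens. For a rank-one pool they do not, and the earlier formula underestimates the error. We also settle the conjecture that stronger pretraining directions are always easier at test time: it holds for contexts of length at most $2d$, and fails for every larger ratio of length to dimension.

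## I. Introduction

A pretrained Transformer can solve a new regression problem from examples in its prompt. Linear attention is simple enough that the error of this procedure can be computed. Lu et al. [2] did so for isotropic tasks. Letey et al. [1] allowed different task covariances in pretraining and testing, and found that the mismatch enters through an alignment term $\langle C_{\rm test},\mathcal K\rangle$.

That calculation uses a single renormalized ridge, because every context has the same length, noise and signal strength. It also needs isotropic tokens. Its approximation steps are not proved, no rate is given, and the dimension goes to infinity before the ridge goes to zero. Its notion of equivalence uses test matrices of bounded norm, which excludes the rank-one test covariances that it identifies as optimal.

> **Central Question.** What is the ICL error, provably and at finite dimension, when tokens are structured and pretraining contexts differ from one another?

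Our contributions are as follows.

- We prove a formula for arbitrary pretraining tasks and anisotropic tokens, including the minimum-norm predictor (Result 1). Its rate is optimal (Proposition 1).
- We obtain a closed form for Gaussian task pools in which the token and task covariances need not commute (Corollary 1). The main result of [1] is the case $\Sigma=I$.
- We compute the error for a pool on which the formula of [1] is incorrect (Corollary 2).
- We resolve the eigenvalue-ordering conjecture of [1], with a sharp threshold in context length (Result 2).

### Related Work

**Empirical studies of ICL.** Garg et al. [11] introduced in-context regression as a test bed. Raventós et al. [12] observed a transition in task diversity. The present paper is theoretical and reports no experiments.

**Theoretical studies of ICL.** General token covariances appear in the population analysis of [9] and the risk bounds of [10]. Neither gives the exact error after pretraining on order $d^2$ contexts. Exact asymptotics in the style of [1, 2] have since been developed for sequential correlations [3], single-index targets [4, 5], classification [6], low-rank tasks [7] and the interpolation threshold [8]. The authors of [4] point out that the formula of [1] requires $\operatorname{Tr}C_{\rm train}^2=o(d^2)$. Result 1 needs no such condition.

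**Random matrix methods.** We use the leave-one-out method, as in [2, 13]. Fixed-point systems with one unknown per sample appear in [14] for samples whose covariances have bounded norm. Here those norms are of order $d$. Our stability argument follows the monotonicity approach of [15]. Smallest singular values of tensor-product designs were studied in [16], and we prove the version we need directly.

## II. Model Setup

**ICL of linear regression.** A context of type $(w,\rho,\ell,\Sigma)$ has independent tokens $x_i\sim\mathcal N(0,\Sigma/d)$ and labels $y_i=\langle w,x_i\rangle+\epsilon_i$ for $i\le\ell+1$, with independent noise $\epsilon_i\sim\mathcal N(0,\rho)$.

**Linear attention.** The reduced model of [1, 2] predicts the last label by
$$\hat y=x_{\ell+1}^\top\Gamma g,\qquad g=\Big(\frac d\ell\sum_{i\le\ell}y_ix_i,\ \frac1\ell\sum_{i\le\ell}y_i^2\Big),\qquad \Gamma\in\mathbb R^{d\times(d+1)}.$$
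Put $v=\rho+w^\top\Sigma w/d$ and $s=dv/\ell$. The exact moments of $g$ are (Appendix A)
$$m=\mathbb Eg=(\Sigma w,v),\qquad B=\mathbb Egg^\top=\Big(1+\frac2\ell\Big)mm^\top+\Big(s\Sigma-\frac{\Sigma ww^\top\Sigma}{\ell}\Big)\oplus0. \tag{1}$$
A fixed $\Gamma$ therefore has error
$$\mathcal E(\Gamma)=v-\tfrac2d\,w^\top\Sigma\Gamma m+\tfrac1d\operatorname{Tr}(\Sigma\Gamma B\Gamma^\top).$$

**Pretraining.** We draw $n=\tau d^2$ independent contexts of types $(w_\mu,\rho_\mu,\ell_\mu,\Sigma)$. The list of types is deterministic and may contain repetitions. If it is random, we condition on it. Write $m_\mu,B_\mu,\mathcal E_\mu$ for the corresponding quantities, and $\Lambda_\mu=\Sigma\otimes B_\mu$. As in [1],
$$\Gamma^*=\arg\min_\Gamma\ \sum_\mu\big(y^\mu_{\ell_\mu+1}-\hat y^\mu\big)^2+\frac nd\lambda\|\Gamma\|_F^2 .$$
At $\lambda=0$ we take the minimum-norm minimizer.

**Test error.** A test context has type $(w,\rho_{\rm test},\ell_{\rm test},\Sigma_{\rm test})$, where $w$ has any law, possibly a point mass. Averaging $\mathcal E$ and $B$ over $w$ defines $\mathcal E_{\rm ICL}$ and $B_{\rm test}$. Put $\Lambda_{\rm test}=\Sigma_{\rm test}\otimes B_{\rm test}$.

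**Assumptions.** Fix $K_0>0$ and $\delta\in(0,1)$, and let $K=(\log d)^{K_0}$.

1. The eigenvalues of $\Sigma$ and the numbers $\tau,\rho_\mu,\ell_\mu/d$ lie in $[1/K,K]$, and $\|w_\mu\|^2\le Kd$.
2. $0\le\lambda\le K$, and either $\lambda\ge\delta$ or $|\tau-1|\ge\delta$.
3. $\|\Sigma_{\rm test}\|$, $\rho_{\rm test}$ and $d/\ell_{\rm test}$ are at most $K$, and $\mathbb E\|w\|^4\le K^2d^2$.

There is no further condition on the number of distinct tasks, their mean or their covariance.

**Notation.** We write $\operatorname{tr}[A]=\operatorname{Tr}A/d$ and $\langle A,B\rangle=\operatorname{tr}[AB^\top]$. The symbol $\operatorname{avg}$ is the average over $\mu\le n$, and $\operatorname{avg}_i$ the average over $i\le d$. Vectorization is row-major.

## III. ICL Test Error Depends on One Weight per Context

### A. The error formula

Factor the ridge as $\lambda=\lambda_1\lambda_2$, with $(\lambda_1,\lambda_2)=(1,\lambda)$ if $\tau\ge1+\delta$ and $(\lambda,1)$ otherwise. This keeps all quantities finite at $\lambda=0$.

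> **Result 1 (finite-dimensional formula for the ICL error).** For large $d$, the equations
> $$a_\mu=\lambda_1+\frac1n\operatorname{Tr}(\Lambda_\mu G),\qquad G=\Big(\lambda_2I+\operatorname{avg}\frac{\Lambda_\mu}{a_\mu}\Big)^{-1} \tag{2}$$
> have a unique positive solution. Define $\operatorname{vec}\bar\Gamma=G\operatorname{vec}\big(\operatorname{avg}\,\Sigma w_\mu m_\mu^\top/a_\mu\big)$. The linear equations
> $$r_\mu=\mathcal E_\mu(\bar\Gamma)+\operatorname{Tr}(\Lambda_\mu V),\qquad V=\frac1n\,G\Big(\operatorname{avg}\frac{r_\mu\Lambda_\mu}{a_\mu^2}\Big)G \tag{3}$$
> also have a unique solution. For all $\varepsilon,D>0$ and $d\ge d_0(\varepsilon,D,K_0,\delta)$, with probability at least $1-d^{-D}$,
> $$\big|\mathcal E_{\rm ICL}(\Gamma^*)-\mathcal E_{\rm ICL}(\bar\Gamma)-\operatorname{Tr}(\Lambda_{\rm test}V)\big|\le d^{-1/2+\varepsilon}. \tag{4}$$

The proof occupies Appendices A–E. The matrix $\bar\Gamma$ minimizes $\operatorname{avg}\mathcal E_\mu(\Gamma)/a_\mu+\lambda_2\|\Gamma\|_F^2/d$. Finite pretraining thus reweights the task distribution, discounting contexts of high leverage. The matrix $V$ describes the remaining parameter noise.

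### B. The rate is optimal

> **Proposition 1.** Let $\Sigma=\Sigma_{\rm test}=I$ and $\lambda=0$, fix $\tau>1$ and $\rho_\mu=\rho>0$, and suppose $\|\operatorname{avg}B_\mu\|=O(1)$. Test on one task with $\|w\|^2=d$. There is $c>0$ such that, for large $d$ and every number $e$,
> $$\mathbb P\big(|\mathcal E_{\rm ICL}(\Gamma^*)-e|\ge cd^{-1/2}\big)\ge c.$$

*Proof.* Let $Z$ have rows $\sqrt d\,x^\mu_{\ell_\mu+1}\otimes g_\mu$ and put $S=Z^\top Z/n$. It is invertible with probability tending to one (Lemma 4). Condition on everything except the query noises. The error is then a quadratic polynomial in these Gaussian variables. Its quadratic part dominates $A=ZS^{-1}TS^{-1}Z^\top/n^2$, where $T=I\otimes mm^\top$.

By the Cauchy–Schwarz and Markov inequalities, with probability at least $1/2$,
$$\operatorname{Tr}A=\frac{\operatorname{Tr}(TS^{-1})}{n}\ge\frac{(\operatorname{Tr}T)^2}{n\operatorname{Tr}(TS)}\ge c_1.$$
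Since $A$ has rank at most $d$, the conditional variance is at least $2\rho^2c_1^2/d$. A quadratic Gaussian polynomial $f$ satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. Apply the Paley–Zygmund inequality to $f^2$, with $f=\mathcal E_{\rm ICL}(\Gamma^*)-e$. ∎

### C. Task alignment with anisotropic tokens

Now draw tasks as in [1]. A pool $t_1,\dots,t_k\sim\mathcal N(0,C)$ has size $k=\kappa d$, and each context picks a task uniformly from it. All contexts have noise $\rho$ and length $\alpha d$. Test contexts have $w\sim\mathcal N(0,C_{\rm test})$, noise $\rho$, length $\alpha_{\rm test}d$ and $\Sigma_{\rm test}=\Sigma$. These scalar parameters, $\tau$ and $\lambda$ are fixed. Put
$$s=\frac{\rho+\operatorname{tr}[\Sigma C]}{\alpha},\qquad s_{\rm test}=\frac{\rho+\operatorname{tr}[\Sigma C_{\rm test}]}{\alpha_{\rm test}}.$$

Let $(\varsigma_i,u_i)$ be the eigenpairs of $\Sigma$. Given $\tilde\lambda\ge0$, each token direction has its own ridge $\nu_i=\tilde\lambda/\varsigma_i$ and effective noise $\sigma_i=s/\varsigma_i+\tilde\lambda/\varsigma_i^3$. Define $A_i\in(0,1]$, matrices $F_i,F_i[\Theta],U_i$ and two scalars by
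$$F_i=(A_iC+s\Sigma^{-1}+\nu_i\Sigma^{-2})^{-1},\qquad A_i^{-1}=1+\operatorname{tr}[CF_i]/\kappa,$$
$$F_i[\Theta]=F_i\Theta F_i+\frac{\operatorname{tr}[CF_i\Theta F_i]}{\kappa A_i^{-2}-\operatorname{tr}[(CF_i)^2]}F_iCF_i,\qquad U_i=F_i-\nu_iF_i[\Sigma^{-2}],$$
$$\mathrm{df}_1=1-\operatorname{avg}_i\nu_i\operatorname{tr}[\Sigma^{-2}F_i],\qquad \mathrm{df}_2=\mathrm{df}_1-\operatorname{avg}_i\nu_i\operatorname{tr}[\Sigma^{-2}U_i].$$
Take $\tilde\lambda=\lambda_2a$, where $a>0$ is any solution of $a=\lambda_1+a\,\mathrm{df}_1/\tau$. A solution exists. Finally, set
$$\vartheta=1-2\operatorname{avg}_i\sigma_iu_i^\top F_iu_i,\qquad q=\frac{\rho+s\vartheta+\operatorname{avg}_i\varsigma_i\sigma_i^2u_i^\top U_iu_i}{\tau-\mathrm{df}_2}.$$

> **Corollary 1 (closed form).** Suppose $\operatorname{tr}[C]$ and $\operatorname{tr}[C_{\rm test}]$ are bounded, and $\operatorname{Tr}C^2\le d^{2-c}$ for some $c>0$. There is $c'>0$ such that, for every $D$ and large $d$, with probability at least $1-d^{-D}$,
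> $$\mathcal E_{\rm ICL}(\Gamma^*)=\rho+s_{\rm test}\vartheta+\langle C_{\rm test}+s_{\rm test}\Sigma^{-1},\mathcal K\rangle+O(d^{-c'}),$$
> where
> $$\mathcal K=\sum_i\varsigma_i\sigma_i^2F_i[u_iu_i^\top]+q\operatorname{avg}_iU_i.$$

The proof is in Appendix F. For $\Sigma=I$ we have $\sigma_i=\sigma=s+\tilde\lambda$, and in the notation of [1], $F_i=F_\kappa(\sigma)$ and $F_i[I]=-F_\kappa'(\sigma)$. Hence
$$\mathcal K=qF_\kappa(\sigma)+(q\tilde\lambda-\sigma^2)F'_\kappa(\sigma). \tag{5}$$
This proves the main formula of [1], including rank-one test covariances and power-law pretraining spectra with any exponent below one.

## IV. Two Predictions of the Earlier Theory Can Fail

### A. Unequal task strengths

> **Corollary 2.** In the setting of Section III C, let $\Sigma=C_{\rm test}=I$, $\alpha_{\rm test}=\alpha$, $\lambda=0$ and $\tau>1$. Let $C=cd\,uu^\top$, with $u$ a unit vector and $c>0$ fixed. Then, in probability,
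> $$\mathcal E_{\rm ICL}(\Gamma^*)\to1+\rho+(1+\rho+\alpha)\rho x_*,$$
> where $x_*>0$ solves $\mathbb E\frac{x_*v}{1+x_*v}=\frac1\tau$ with $v=\rho+c\zeta^2$ and $\zeta\sim\mathcal N(0,1)$.

The proof is in Appendix G. This $C$ meets the trace condition stated in [1]. The formula there gives the same expression with $x_*$ replaced by $1/((\tau-1)\mathbb Ev)$, which is strictly smaller by Jensen's inequality.

### B. Stronger pretraining directions need not be easier

Letey et al. proved that for $\tau>1$ and $\lambda\to0$ the eigenvalues of (5) are ordered oppositely to those of $C$. They conjectured this for all $\tau$.

> **Result 2 (ordering threshold).** Let $\Sigma=I$ and $c=\operatorname{tr}[C]$.
>
> (a) If $\alpha\le2$, the eigenvalues of $\mathcal K$ are a strictly decreasing function of those of $C$. This holds for all $C$, all $\kappa,\rho>0$ and all $(\tau,\lambda)\ne(1,0)$.
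>
> (b) Let $\alpha>2$, $\rho>c(\alpha+2)/(\alpha-2)$ and $\lambda=0$. There is $\tau_0>0$, depending only on $\alpha,\kappa,\rho,c,\|C\|$, such that for $\tau<\tau_0$ they are a strictly increasing function of those of $C$.

The proof is in Appendix H. In case (b), the best test covariance of a given trace lies along the *weakest* pretraining direction. With few noisy contexts, the parameter noise along a strong direction outweighs what is learned there.

## V. Conclusions

The ICL error of reduced linear attention is determined by one weight and one residual variance per pretraining context. When these do not vary across contexts, the alignment formula of [1] follows, together with its extension to anisotropic tokens. Our results do not cover the point $(\tau,\lambda)=(1,0)$, exactly noiseless pretraining, non-Gaussian tokens, or token covariances that are badly conditioned or vary within the batch.

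---

# Supplementary Information

Appendices A–C prepare the estimates used in the random matrix calculation of Appendix D. Appendix E proves Result 1, and Appendices F–H prove the remaining statements. The main device is to average over the queries first, holding the $g_\mu$ fixed. The features are then exactly Gaussian, which gives the accuracy needed for single test tasks.

**Notation.** Following [17], $X\prec Y$ or $X=O_\prec(Y)$ means that for all $\varepsilon,D>0$ and large $d$, $|X|\le d^\varepsilon Y$ with probability at least $1-d^{-D}$. This is uniform in all indices and admissible parameters. For positive semidefinite (PSD) matrices we use the Loewner order. We write $X\asymp Y$ if both $X\prec Y$ and $Y\prec X$. Thus $K\prec1$ and $n\asymp d^2$.

Polynomially many such bounds hold simultaneously, and $X\prec Y+d^{-c}X$ implies $X\prec Y$. For variables with polynomially bounded moments, the bounds pass through conditional expectations, up to negligible terms $d^{-D}$.

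We use three standard inequalities.

**(T1) Hanson–Wright [18].** If $z\sim\mathcal N(z_0,\Lambda)$ and $A$ is symmetric, then
$$z^\top Az-\mathbb Ez^\top Az\prec\|\Lambda^{1/2}A\Lambda^{1/2}\|_F+\|\Lambda^{1/2}Az_0\|.$$
For $z_0=0$ and any $A$, this gives $z^\top Az\prec\|\Lambda^{1/2}A\Lambda^{1/2}\|_*$, the nuclear norm.

**(T2) Matrix concentration [19].** For independent standard Gaussians $\zeta_i$,
$$\Big\|\sum\zeta_iA_i\Big\|^2\prec\Big\|\sum A_iA_i^\top\Big\|+\Big\|\sum A_i^\top A_i\Big\|.$$
Let $Y=\sum Y_i$, with independent PSD terms satisfying $\|Y_i\|\prec L$. Truncation and Bernstein's inequality give $\|Y-\mathbb EY\|\prec L+\sqrt{L\|\mathbb EY\|}$. Conjugating by $(\mathbb EY+d^\varepsilon H)^{-1/2}$ then shows that, for deterministic positive definite $H$,
$$Y_i\prec H\text{ for all }i\quad\Longrightarrow\quad\mathbb EY\prec Y+H. \tag{6}$$

**(T3) Moment Efron–Stein [20, Theorem 2].** Let $f$ be a function of independent variables. Let $f_\mu$ not depend on the $\mu$th variable, and let $\mathbb E_\mu$ average over that variable. For $p\ge2$,
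$$\|f-\mathbb Ef\|_{L^p}^2\le C_p\Big\|\sum_\mu\big[(f-f_\mu)^2+\mathbb E_\mu(f-f_\mu)^2\big]\Big\|_{L^{p/2}}.$$
So if $f-f_\mu\prec\Psi_\mu$, where $\Psi_\mu$ also omits that variable, and $\sum\Psi_\mu^2\prec\Psi^2$ with $\Psi$ deterministic, then $f-\mathbb Ef\prec\Psi$.

## Appendix A: Context Statistics

Put $X_\mu=\sqrt d\,x^\mu_{\ell_\mu+1}$ and $z_\mu=X_\mu\otimes g_\mu$, and let $y_\mu$ be the query label. With $\beta=\operatorname{vec}\Gamma/\sqrt d$, the trained parameters are
$$\hat\beta=(S+\lambda)^{-1}\operatorname{avg}z_\mu y_\mu,\qquad S=\operatorname{avg}z_\mu z_\mu^\top.$$
Let $\bar B=\operatorname{avg}B_\mu$, $\bar\Lambda=\Sigma\otimes\bar B$ and $P=I_d\oplus0$. Let $\mathbf e$ be the last basis vector of $\mathbb R^{d+1}$. Put $\Gamma_0=[\Sigma^{-1}\ \ 0]$ and $h_\mu=w_\mu-\Gamma_0g_\mu$.

Call a deterministic matrix $W$ *regular* if $P\prec W$ and $\mathbf e\mathbf e^\top\prec dW$. In particular $I\prec dW$.

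**Lemma 1.** Let $W$ be regular, $f_\mu=(h_\mu,W^{-1/2}g_\mu)$ and $\tilde z_\mu=X_\mu\otimes W^{-1/2}g_\mu$.

(a) $B_\mu\asymp P+m_\mu m_\mu^\top$. The matrices $I$, $P+\bar B/d$ and all convex combinations of the $B_\mu$ are regular. Also $\operatorname{Tr}(B_\mu W^{-1})\prec d$ and $\operatorname{Tr}(B_{\rm test}W^{-1})\prec d$.

(b) $\|f_\mu\|^2\prec d$ and $\|\tilde z_\mu\|^2\prec n$. For deterministic $A$, the forms $f_\mu^\top Af_\mu$ and $\tilde z_\mu^\top A\tilde z_\mu$ differ from their means by $O_\prec(d^{1/2}\|A\|)$ and $O_\prec(d^{3/2}\|A\|)$, respectively.

(c) If $\bar B\prec W$ and $0\le c_\mu\prec1$ are deterministic, then $\|\operatorname{avg}f_\mu f_\mu^\top\|\prec1$ and $\|\operatorname{avg}c_\mu(f_\mu f_\mu^\top-\mathbb Ef_\mu f_\mu^\top)\|\prec d^{-1/2}$.

*Proof.* Conditioning the tokens on the labels gives, in law,
$$g=tm+\sqrt{ts}\,(\zeta,0),\qquad t\sim\chi^2_\ell/\ell,\qquad\zeta\sim\mathcal N\big(0,\Sigma-\Sigma ww^\top\Sigma/(dv)\big),$$
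with $t$ and $\zeta$ independent. This proves (1).

(a) The covariance of $\zeta$ lies between $(\rho/v)\Sigma$ and $\Sigma$, which gives the first claim. Since $v\mathbf e=m-(\Sigma w,0)$, we have $\mathbf e\mathbf e^\top\prec B_\mu+dP$, which gives regularity. The trace bounds follow from $mm^\top\preceq2\|\Sigma w\|^2P+2v^2\mathbf e\mathbf e^\top$.

(b) Since $t-1\prec d^{-1/2}$, setting $t=1$ moves $f_\mu$ by $O_\prec(1)$. The resulting vector is Gaussian, with covariance $\prec I$ and mean of norm $\prec\sqrt d$, so (T1) applies.

For $\tilde z_\mu$, first apply (T1) in $X_\mu$. The relevant $d\times d$ matrix has norm $\prec d\|A\|$. The conditional mean is a quadratic form in $f_\mu$ whose matrix also has norm $\prec d\|A\|$.

(c) By (1), $\mathbb Eh_\mu h_\mu^\top\prec I$. Apply (T2) with $L=1/d$. ∎

## Appendix B: Self-Consistency Equations

For any PSD family $\Lambda_\mu$ and positive vector $a$, define $G(a)$ as in (2), and set
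$$\Phi(a)_\nu=\lambda_1+\frac{\operatorname{Tr}(\Lambda_\nu G(a))}{n},\qquad\mathcal A(a)_{\nu\mu}=\frac{\operatorname{Tr}(\Lambda_\nu G(a)\Lambda_\mu G(a))}{n^2a_\mu^2}.$$

**Lemma 2 (stability).** Suppose $\operatorname{Tr}\Lambda_\mu\prec n$ and $a_\mu\asymp1$. Let $b$ be positive. Suppose all ratios $\Phi(a)_\nu/a_\nu$ and $\Phi(b)_\nu/b_\nu$ lie in $[1-\eta,1+\eta]$, where $\eta\le d^{-c}$. Then $b_\nu/a_\nu-1\prec\eta$ and $\|(I-\mathcal A(a))^{-1}\|_{\infty\to\infty}\prec1$.

*Proof.* Put $G=G(a)$ and
$$\gamma=\min_\nu\frac{\lambda_1+\lambda_2\operatorname{Tr}(\Lambda_\nu G^2)/n}{\Phi(a)_\nu}.$$
Then $1\prec\gamma$. This is immediate if $\lambda_1=1$. If $\lambda_2=1$, it follows from $\operatorname{Tr}(\Lambda_\nu G^2)\ge(\operatorname{Tr}\Lambda_\nu G)^2/\operatorname{Tr}\Lambda_\nu$.

The map $\Phi$ is monotone. The function $\varphi(t)=\Phi(ta)_\nu$ is concave, $\varphi(t)/t$ is convex, and $\varphi'(1)\le(1-\gamma)\varphi(1)$.

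If $t=\max b_\nu/a_\nu>1$, then at the maximizing index
$$(1-\eta)t\le\varphi(t)/a_\nu\le(1+\eta)\big(t-\gamma(t-1)\big).$$
If $t=\min b_\nu/a_\nu<1$, then at the minimizing index
$$(1+\eta)t\ge\varphi(t)/a_\nu\ge(1-\eta)\,t\big(1+\gamma(1-t)\big).$$
Both give $|t-1|=O(\eta/\gamma)$.

Finally, $\mathcal A$ has nonnegative entries and $(\mathcal Aa)_\nu=\varphi'(1)\le(1-\gamma/2)a_\nu$. Sum the Neumann series. ∎

**Lemma 3.** Equation (2) has a unique positive solution, and $a_\mu\asymp1$. Equation (3) is uniquely solvable. For $\lambda,\lambda'\le d^{-2}$, the corresponding predictions in (4) differ by at most $d^{C_0}|\lambda-\lambda'|$, for an absolute constant $C_0$.

*Proof.* For $\lambda>0$, iterating $\Phi$ from $a_\mu=\lambda_1$ gives a bounded increasing sequence, hence a solution. Every solution satisfies
$$\sum_\mu(1-\lambda_1/a_\mu)=\operatorname{Tr}(I-\lambda_2G)\le\min\{n,d(d+1)\}.$$

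Suppose $\tau<1+\delta$. Then $G\preceq I$, so $\lambda\le a_\mu\prec1$. If $\lambda<\delta$, then $\tau\le1-\delta$ and $\operatorname{Tr}((I\otimes P)G)\ge d^2-n\ge\delta d^2$. Lemma 1(a) gives $1\prec a_\mu$.

Suppose $\tau\ge1+\delta$. Then $a_\mu\ge1$ and $\operatorname{avg}a_\mu^{-1}\ge1-d(d+1)/n$. So $\operatorname{avg}B_\mu/a_\mu$ is regular, and Lemma 1(a) gives $a_\mu\prec1$.

In both cases $\|G\|\prec d$. The solution at $\lambda'$ therefore solves the equation at $\lambda$ with relative error $\prec d|\lambda-\lambda'|$. By Lemma 2, the solutions are Lipschitz in $\lambda\in(0,d^{-2}]$ and converge to a solution at $\lambda=0$. Lemma 2 also gives uniqueness, and solvability of (3), whose matrix is $I-\mathcal A(a)$.

The prediction is built from $(a,\lambda)$ by sums, products and inverses with polynomially bounded norms. This gives the last claim. ∎

## Appendix C: Resolvent Bounds Down to Zero Ridge

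**Lemma 4.** (a) If $\tau\ge1+\delta$, then $\bar\Lambda\prec S$. (b) If $\tau\le1-\delta$, the Gram matrix $\mathcal G=(z_\mu^\top z_\nu/n)_{\mu,\nu}$ satisfies $I\prec\mathcal G$.

*Proof.* Since $\Sigma\asymp I$, we may take $X_\mu\sim\mathcal N(0,I)$ and $\Lambda_\mu=I\otimes B_\mu$, leaving $g_\mu$ unchanged. Put $\mathbf P=I\otimes P$.

(a) *Split the contexts.* Choose a deterministic partition $[n]=I_1\cup I_2$ with
$$|I_1|\ge(1+\delta/2)d^2,\qquad |I_2|\ge c_\delta n,\qquad \bar B\prec\frac1n\sum_{I_1}B_\mu.$$
Putting each index in $I_2$ independently with probability $\delta/(4+4\delta)$ produces such a partition, by (6) and $B_\mu/n\prec\bar B/d$.

Let $S_1=n^{-1}\sum_{I_1}z_\mu z_\mu^\top$. By Lemma 1, (6) applies with $H=\mathbf P+\bar\Lambda/d$. Absorbing $\bar\Lambda/d$ gives
$$\bar\Lambda\prec S_1+\mathbf P. \tag{7}$$

Let $N=(S_1+d^{-1/4}\bar\Lambda)^{-1}$. For $\mu\in I_1$, let $N_\mu$ omit context $\mu$, and put $\chi_\mu=z_\mu^\top N_\mu z_\mu/n$. Then
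$$\sum_{I_1}\frac{\chi_\mu}{1+\chi_\mu}=\operatorname{Tr}(S_1N)\le d(d+1),$$
so some $\chi_\mu$ is $O_\delta(1)$. By Lemma 1(b), every $\chi_\mu$ equals $\operatorname{Tr}(\Lambda_\mu N_\mu)/n+O_\prec(d^{-1/4})$. Since $N\preceq N_\mu$ and $\mathbf P\prec\Lambda_\mu$, we get $\operatorname{Tr}(\mathbf PN)\prec n$. Then (7) gives $\operatorname{Tr}(\bar\Lambda N)\prec n$.

Condition on the contexts in $I_1$. On the half of $I_2$ with the smallest values of $\operatorname{Tr}(\Lambda_\mu N)$, these values are $\prec n$. For such $\mu$, Lemma 1(b) gives $z_\mu z_\mu^\top/n\prec N^{-1}$. Applying (6) to this half yields $\mathbf P\prec S+d^{-1/4}\bar\Lambda$. Insert this in (7) and absorb the last term.

(b) *Split the query coordinates.* Choose $J\subset[d]$ of size $\lceil(1-\delta/2)d\rceil$. Let $\mathcal G_1$ be the Gram matrix of the vectors $(X_\mu)_J\otimes g_\mu/\sqrt n$, and put $N=(\mathcal G_1+I/d)^{-1}$.

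Let $\Pi_\mu$ project off the span of all these vectors except the $\mu$th. Then $\operatorname{Tr}(\Pi_\mu(I_J\otimes P))\ge|J|d-n\ge\delta d^2/2$. By Lemma 1(a,b), the distance of the $\mu$th vector from that span is $\asymp1$. The inverse squared distance is $(\mathcal G_1^{-1})_{\mu\mu}$, so $N_{\mu\mu}\prec1$.

Let $W=\bar B+I$ and $\tilde g_\mu=W^{-1/2}g_\mu$. Since $\operatorname{Tr}(PW^{-1})\ge d^2/\operatorname{Tr}(PW)$, Lemma 1 gives $\|\tilde g_\mu\|^2\asymp d$. For $i\notin J$, let $Z_i$ have rows $X_{\mu i}\tilde g_\mu^\top/\sqrt n$. As $W\succeq I$,
$$\mathcal G\succeq\mathcal G_1+\sum_{i\notin J}Z_iZ_i^\top.$$
Condition on all $g_\mu$ and $(X_\mu)_J$. The $Z_i$ are independent Gaussian series, and (T2) gives
$$\|N^{1/2}Z_i\|^2\prec\|\operatorname{avg}N_{\mu\mu}\tilde g_\mu\tilde g_\mu^\top\|+\|N\|\max_\mu\|\tilde g_\mu\|^2/n\prec1.$$
The conditional mean of $\sum Z_iZ_i^\top$ is $\frac{d-|J|}{n}\operatorname{diag}(\|\tilde g_\mu\|^2)\asymp I$. So (6) with $H=N^{-1}$ gives $I\prec\mathcal G+I/d$. ∎

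*Removing very small ridges.* When $\lambda<\delta$, Lemma 4 gives $\|S^+\|\prec d$ for the pseudoinverse. Hence $\mathcal E_{\rm ICL}(\Gamma^*)$ is Lipschitz in $\lambda\in[0,\delta)$, with a constant that is a fixed power of $d$. In view of Lemma 3, it suffices to prove (4) for $\lambda\ge d^{-D_0}$, with $D_0$ a large constant. We assume this in Appendices D and E. All random quantities there then have polynomially bounded moments.

*Basic bounds.* Let $W=\bar B+\lambda_2I$ and $Q=\lambda_1(S+\lambda)^{-1}$. Let $Q_\mu$ and $\hat\beta_\mu$ omit context $\mu$, keeping the normalization $1/n$. Put $\hat a_\mu=\lambda_1+z_\mu^\top Q_\mu z_\mu/n$. Then
$$Q,\ Q_\mu\prec I\otimes W^{-1},\qquad\hat a_\mu\asymp1,\qquad\hat\beta^\top(I\otimes W)\hat\beta\prec1. \tag{8}$$

To check this, note that $\hat\beta^\top(S+\lambda)\hat\beta\le\operatorname{avg}y_\mu^2\prec1$. Removing one context changes $\bar B$ by a factor $1+O_\prec(1/d)$, so the spectral bounds also apply to the smaller batch.

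For $\tau\ge1+\delta$, (8) now follows from Lemmas 4(a) and 1(b). Otherwise $Q\preceq K(S+I)^{-1}$, and $\bar\Lambda\prec S+I$ by (6). The bounds $1\prec\hat a_\mu$ and $\|\hat\beta\|\prec1$ are immediate if $\lambda\ge\delta$. If $\lambda<\delta$, they follow from Lemma 4(b), since $1/\hat a_\mu=((\mathcal G+\lambda)^{-1})_{\mu\mu}$ and $\hat\beta$ lies in the range of $S$.

## Appendix D: Random Matrix Theory Calculation

### Setup

*Whitening.* Replace $z_\mu$ by $(I\otimes W^{-1/2})z_\mu$ and $\beta$ by $(I\otimes W^{1/2})\beta$, and transform all matrices accordingly. Scalars are unchanged, and $\lambda_2I$ becomes $J=\lambda_2I\otimes W^{-1}$. Write $\tilde g_\mu=W^{-1/2}g_\mu$.

*Conditioning.* Let $\mathbb E'$ be expectation given all the $g_\mu$. Let $\mathbb E_\mu$ average over the $\mu$th query and its noise. Given the $g_\mu$, the pairs $(z_\mu,y_\mu)$ are independent centered Gaussians, and $z_\mu$ has covariance $\Lambda^\circ_\mu=\Sigma\otimes\tilde g_\mu\tilde g_\mu^\top$. By Lemma 1 and (8),
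$$\operatorname{rank}\Lambda_\mu^\circ\le d,\quad\|\Lambda^\circ_\mu\|\prec d,\quad\|\operatorname{avg}\Lambda_\mu^\circ\|\prec1,\quad\|z_\mu\|\prec d,\quad\|Q\|,\|Q_\mu\|,\|\hat\beta\|\prec1.$$
Write $\|x\|_\mu^2=x^\top\Lambda_\mu^\circ x$ and $L_\mu=(\Lambda_\mu^\circ)^{1/2}$. Let $\Phi^\circ$ and $\mathcal A^\circ$ be the maps of Appendix B for this family.

*Risks.* By a *risk* $\mathcal R$ we mean either $\mathcal E_{\rm ICL}$, viewed as a function of $\beta$, or one of the functions $\mathcal R_\nu(\beta)=\mathbb E_\nu(y_\nu-z_\nu^\top\beta)^2$. Each has the form
$$\mathcal R(\beta)=\min\mathcal R+\|T^{1/2}(\beta-\beta_T)\|^2,\qquad T=\Sigma'\otimes B',$$
with $\|\Sigma'\|\prec1$, $\operatorname{Tr}B'\prec d$ and $\mathcal R(0)\prec1$. In particular, $\|T\|\prec d$ and $\operatorname{Tr}T\prec n$.

**Lemma 5 (operator-norm control).** Let $B$ be PSD with $B+\lambda_2I\asymp W$, and let $G_B$ be the whitened form of $(\Sigma\otimes B+\lambda_2I)^{-1}$.

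(a) For every risk, $\operatorname{avg}\|L_\mu G_BT^{1/2}\|^2\prec d$.

(b) Let $\Gamma$ solve $\Sigma\Gamma B+\lambda_2\Gamma=\Sigma(\Gamma_0B+N)$, where $\|NW^{-1/2}\|\prec1$. Then $\|(\Gamma-\Gamma_0)W^{1/2}\|\prec1$, and every risk of $\Gamma$ is $\prec1$.

(c) Perturb $W^{-1/2}BW^{-1/2}$ and $NW^{-1/2}$ by $\eta\le d^{-c}$ in operator norm. Then $G_B$ and $\Gamma W^{1/2}$ change by $O_\prec(\eta)$ in operator norm, and every risk of $\Gamma$ changes by $O_\prec(\eta)$.

*Proof.* With $H(\varsigma)=W^{1/2}(\varsigma B+\lambda_2I)^{-1}W^{1/2}$,
$$G_B=I\otimes H(1/K)+\int_{1/K}^K\mathbf 1\{\Sigma>\varsigma\}\otimes H'(\varsigma)\,d\varsigma,\qquad\|H\|,\|H'\|\prec1. \tag{9}$$
For one tensor product, $\|L_\mu(A\otimes H)T^{1/2}\|^2\prec\|A\|^2\,\tilde g_\mu^\top HB'H\tilde g_\mu$. Its average over $\mu$ is $\prec d\|A\|^2\|H\|^2$. Minkowski's inequality gives (a).

By (9), $G_B$ also has norm $\prec1$ as a map on $d\times(d+1)$ matrices equipped with the operator norm. It sends $(\Sigma N-\lambda_2\Gamma_0)W^{-1/2}$ to $(\Gamma-\Gamma_0)W^{1/2}$. This and the resolvent identity give the matrix bounds in (b) and (c). Every risk of $\Gamma_0$ is $\prec1$. Since $\operatorname{Tr}B'\prec d$, the function $\mathcal R^{1/2}$ is $O_\prec(1)$-Lipschitz in $\Gamma W^{1/2}$ for the operator norm. ∎

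*Leave-one-out identities.* Put $\xi_\mu=y_\mu-z_\mu^\top\hat\beta_\mu$ and $\Delta_\mu=\hat\beta-\hat\beta_\mu$. The Sherman–Morrison formula gives
$$Q_\mu-Q=\frac{Q_\mu z_\mu z_\mu^\top Q_\mu}{n\hat a_\mu},\qquad\Delta_\mu=\frac{Q_\mu z_\mu\xi_\mu}{n\hat a_\mu}, \tag{10}$$
$$\operatorname{avg}\frac{Q_\mu z_\mu z_\mu^\top}{\hat a_\mu}+QJ=I,\qquad J\hat\beta=\operatorname{avg}\frac{z_\mu\xi_\mu}{\hat a_\mu}. \tag{11}$$
In particular, $\|Q_\mu-Q\|_*\prec1$.

Define the following functions of the $g_\mu$:
$$b_\mu=\lambda_1+\frac{\mathbb E'\operatorname{Tr}(\Lambda_\mu^\circ Q)}n,\qquad G^\circ=\Big(J+\operatorname{avg}\frac{\Lambda^\circ_\mu}{b_\mu}\Big)^{-1},$$
$$\beta^\circ=G^\circ\operatorname{avg}\frac{\mathbb E_\mu[z_\mu y_\mu]}{b_\mu},\qquad V^\circ(c)=\frac1nG^\circ\Big(\operatorname{avg}\frac{c_\mu\Lambda_\mu^\circ}{b_\mu^2}\Big)G^\circ.$$
Since $b_\mu\prec1$, Lemma 1(c) gives $\|G^\circ\|\prec1$.

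### Deterministic equivalent for the resolvent

Let $A$ be a PSD function of the $g_\mu$, with $\|A\|\prec d$ and $\operatorname{Tr}A\prec n$. Set
$$t_\mu=\frac1n\big(\|L_\mu Q_\mu A^{1/2}\|_F^2+\|L_\mu G^\circ A^{1/2}\|_F^2\big).$$
Replacing $Q_\mu$ by $Q$ changes $\sqrt{t_\mu}$ by $O_\prec(1)$. Therefore
$$t_\mu\prec d,\qquad\operatorname{avg}t_\mu\prec1. \tag{12}$$
By (10) and the nuclear-norm bound in (T1),
$$\frac1n\operatorname{Tr}\big(\Lambda^\circ_\mu G^\circ A(Q_\mu-Q)\big)\prec\frac{\|L_\mu Q_\mu L_\mu\|\;nt_\mu}{n^2}\prec\frac{t_\mu}d. \tag{13}$$

**Lemma 6.** For such $A$, $\operatorname{Tr}(A(Q-G^\circ))/n\prec1/d$. Also $\hat a_\mu-b_\mu\prec d^{-1/2}$. If $\omega,\omega'$ are linear in $(z_\mu,y_\mu)$, with coefficients not depending on the $\mu$th query or its noise, then
$$\mathbb E_\mu\big[\omega\omega'(\hat a_\mu^{-1}-b_\mu^{-1})\big]\prec d^{-1}\big(\mathbb E_\mu\omega^2\;\mathbb E_\mu\omega'^2\big)^{1/2}. \tag{14}$$

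*Proof. Traces concentrate.* By (T1), $\hat a_\mu-\mathbb E_\mu\hat a_\mu\prec d^{-1/2}$. Let $\psi=z_\mu^\top Q_\mu AQ_\mu z_\mu/n$. Its matrix $L_\mu Q_\mu AQ_\mu L_\mu/n$ has norm $\prec1$ and trace at most $t_\mu$. So $\psi-\mathbb E_\mu\psi\prec\sqrt{t_\mu}$, and
$$\operatorname{Tr}(AQ)=\operatorname{Tr}(AQ_\mu)-\frac{\psi}{\hat a_\mu}=\operatorname{Tr}(AQ_\mu)-\frac{\mathbb E_\mu\psi}{\mathbb E_\mu\hat a_\mu}+O_\prec(\sqrt{t_\mu}).$$
By (T3) and (12), $\operatorname{Tr}(A(Q-\mathbb E'Q))/n\prec1/d$. Taking $A=\Lambda^\circ_\mu$ and using $\|Q_\mu-Q\|_*\prec1$ gives $\mathbb E_\mu\hat a_\mu-b_\mu\prec1/d$. In particular, $b_\mu\asymp1$.

*Leverages decouple from linear forms.* Wick's formula gives, for any fixed matrix $N$,
$$|\operatorname{Cov}_\mu(\omega\omega',z_\mu^\top Nz_\mu)|\le2\|L_\mu NL_\mu\|\big(\mathbb E_\mu\omega^2\;\mathbb E_\mu\omega'^2\big)^{1/2}. \tag{15}$$
Expand
$$\frac1{\hat a}-\frac1b=-\frac{\hat a-b}{b^2}+\frac{(\hat a-b)^2}{\hat ab^2}.$$
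For the linear term, use (15) with $N=Q_\mu/n$, together with $\mathbb E_\mu\hat a_\mu-b_\mu\prec1/d$. For the quadratic term, use Cauchy–Schwarz. This proves (14).

*The mean.* By (11),
$$\mathbb E'\operatorname{Tr}(A(G^\circ-Q))=\operatorname{avg}\mathbb E'\Big[z_\mu^\top G^\circ AQ_\mu z_\mu\Big(\frac1{\hat a_\mu}-\frac1{b_\mu}\Big)+\frac{\operatorname{Tr}(\Lambda_\mu^\circ G^\circ A(Q_\mu-Q))}{b_\mu}\Big].$$
Decompose $A$ into rank-one terms and apply (14) and Cauchy–Schwarz. The first term has $\mathbb E_\mu$-mean $O_\prec(nt_\mu/d)$. The second has the same bound by (13). Now use (12). ∎

### Averaging over contexts

**Lemma 7.** We have $r_\mu\prec1$, and $\mathcal R(\beta^\circ)\prec1$ for every risk. Up to $O_\prec(d^{-1/2})$,
$$\mathcal R_\nu(\beta^\circ)+\operatorname{Tr}(\Lambda_\nu^\circ V^\circ(r))=r_\nu,$$
$$\mathcal E_{\rm ICL}(\beta^\circ)+\operatorname{Tr}(\Lambda_{\rm test}V^\circ(r))=\mathcal E_{\rm ICL}(\bar\Gamma)+\operatorname{Tr}(\Lambda_{\rm test}V).$$

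*Proof.* By Lemma 1(c), $(J+\operatorname{avg}\Lambda^\circ_\mu/a_\mu)^{-1}$ is within $O_\prec(d^{-1/2})$ of $G$ in operator norm. By Lemma 1(b), $\operatorname{Tr}((\Lambda_\nu^\circ-\Lambda_\nu)G)/n\prec d^{-1/2}$. So $\Phi^\circ(a)-a\prec d^{-1/2}$ entrywise. Lemma 6 gives $\Phi^\circ(b)-b\prec1/d$. Lemma 2 then gives $b_\mu-a_\mu\prec d^{-1/2}$.

The matrix $\bar\Gamma$ solves the equation of Lemma 5(b) with
$$B=\operatorname{avg}B_\mu/a_\mu,\qquad N=\operatorname{avg}\mathbb E[h_\mu g_\mu^\top]/a_\mu.$$
The matrix corresponding to $\beta^\circ$ solves it with
$$B=\operatorname{avg}g_\mu g_\mu^\top/b_\mu,\qquad N=\operatorname{avg}h_\mu g_\mu^\top/b_\mu.$$
By Lemma 1(c) and the bound on $b-a$, Lemma 5(c) applies with $\eta\prec d^{-1/2}$. So the risks of $\beta^\circ$ and $\bar\Gamma$ are $\prec1$ and agree to this order.

The value of $\mathcal R_\nu$ at $\bar\Gamma$ is
$$\rho_\nu+\tfrac1d\big\|\Sigma^{1/2}\big(h_\nu-(\bar\Gamma-\Gamma_0)g_\nu\big)\big\|^2.$$
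By Lemmas 5(b) and 1(b), it is within $O_\prec(d^{-1/2})$ of its mean $\mathcal E_\nu(\bar\Gamma)\prec1$. Lemma 2 now gives $r_\mu\prec1$, so $n\|V\|\prec1$.

Finally, Lemma 1(c) gives $n\|V^\circ(r)-V\|\prec d^{-1/2}$, and Lemma 1(b) gives $\operatorname{Tr}((\Lambda^\circ_\nu-\Lambda_\nu)V)\prec d^{-1/2}$. ∎

### The quadratic term

Put $\hat r_\mu=\mathbb E'\mathcal R_\mu(\hat\beta)$.

**Lemma 8.** Suppose every risk satisfies $\mathcal R(\hat\beta)\prec M$, for a deterministic $M\in[1,d]$. Then every risk satisfies
$$\mathcal R(\hat\beta)=\mathcal R(\beta^\circ)+\operatorname{Tr}(TV^\circ(\hat r))+O_\prec(Md^{-1/2}). \tag{16}$$

*Proof.* Take $A=T$ in the definition of $t_\mu$, and put $\theta_\mu=\|L_\mu G^\circ T^{1/2}\|$. Lemma 5(a) gives $\operatorname{avg}\theta_\mu^2\prec d$.

*Residuals.* By (10), $\|\Delta_\mu\|\prec|\xi_\mu|/d$. Hence
$$\xi_\mu\prec\mathcal R_\mu(\hat\beta_\mu)^{1/2}\prec\sqrt M+|\xi_\mu|d^{-1/2}.$$
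Absorbing the last term gives, for every risk,
$$\xi_\mu\prec\sqrt M,\qquad\|\Delta_\mu\|\prec\sqrt M/d,\qquad\mathcal R(\hat\beta_\mu)-\mathcal R(\hat\beta)\prec Md^{-1/2}. \tag{17}$$

*The risk concentrates.* Let $p=QT(\hat\beta-\beta_T)$ and $p_\mu=Q_\mu T(\hat\beta_\mu-\beta_T)$. Then $\|p\|^2\prec dM$ and
$$p-p_\mu=-\frac{Q_\mu z_\mu\,(z_\mu^\top p_\mu)}{n\hat a_\mu}+QT\Delta_\mu.$$
Thus $\|p-p_\mu\|_\mu\prec d^{-1/2}\|p_\mu\|_\mu+\sqrt{dM}$, and so $\operatorname{avg}\|p_\mu\|_\mu^2\prec dM$. Expanding the quadratic,
$$\mathcal R(\hat\beta)-\mathcal R(\hat\beta_\mu)=\frac{2\xi_\mu z_\mu^\top p_\mu}{n\hat a_\mu}+\Delta_\mu^\top T\Delta_\mu\prec\frac{\sqrt M\|p_\mu\|_\mu+Mt_\mu}{n}.$$
By (12), the squares of these bounds sum to $O_\prec(M^2/d)$. So (T3) gives
$$\mathcal R(\hat\beta)-\mathbb E'\mathcal R(\hat\beta)\prec Md^{-1/2}. \tag{18}$$

*An exact expansion.* Let $u=G^\circ T(\hat\beta+\beta^\circ-2\beta_T)$, and define $u_\mu$ with $\hat\beta_\mu$ in place of $\hat\beta$. Then $\|u\|^2\prec dM$ and $u-u_\mu=G^\circ T\Delta_\mu$. It follows that
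$$\|u-u_\mu\|_\mu\prec\theta_\mu\sqrt{M/d},\qquad\operatorname{avg}\|u_\mu\|_\mu^2\prec dM.$$
Put $\gamma_\mu=\mathbb E_\mu[z_\mu\xi_\mu]$. This is $L_\mu$ times a vector of norm $\prec\sqrt M$. By (11),
$$\mathcal R(\hat\beta)-\mathcal R(\beta^\circ)=u^\top(G^\circ)^{-1}(\hat\beta-\beta^\circ)=\operatorname{avg}\,u^\top\Big[\frac{z_\mu\xi_\mu}{\hat a_\mu}-\frac{\gamma_\mu}{b_\mu}+\frac{\Lambda_\mu^\circ\Delta_\mu}{b_\mu}\Big].$$
Under $\mathbb E'$, the summand has the same mean as
$$\underbrace{\frac{(u-u_\mu)^\top z_\mu\xi_\mu}{\hat a_\mu}}_{\rm I}+\underbrace{\mathbb E_\mu\Big[u_\mu^\top z_\mu\xi_\mu\Big(\frac1{\hat a_\mu}-\frac1{b_\mu}\Big)\Big]}_{\rm II}-\underbrace{\frac{(u-u_\mu)^\top\gamma_\mu}{b_\mu}}_{\rm III}+\underbrace{\frac{u^\top\Lambda_\mu^\circ\Delta_\mu}{b_\mu}}_{\rm IV}.$$

*Three terms are small.* By (14), ${\rm II}\prec\sqrt M\|u_\mu\|_\mu/d$. By (10) and the Gaussian tail bound,
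$${\rm III}\prec\frac{\sqrt M}n\|Q_\mu TG^\circ\gamma_\mu\|_\mu\prec\frac{M\theta_\mu}d,$$
$${\rm IV}\prec\frac{\sqrt M}n\|Q_\mu\Lambda_\mu^\circ u_\mu\|_\mu+\|u-u_\mu\|_\mu\|\Delta_\mu\|_\mu\prec\frac{\sqrt M\|u_\mu\|_\mu+M\theta_\mu}d.$$
Each has average $O_\prec(Md^{-1/2})$.

*The remaining term is the variance.* We have ${\rm I}=\psi\xi_\mu^2/\hat a_\mu^2$, where now $\psi=z_\mu^\top G^\circ TQ_\mu z_\mu/n\prec t_\mu$. We make four replacements in turn.

1. Replace $\hat a_\mu$ by $b_\mu$, at cost $Mt_\mu d^{-1/2}$.
2. Replace $\mathbb E_\mu[\psi\xi_\mu^2]$ by $\mathbb E_\mu\psi\cdot\mathcal R_\mu(\hat\beta_\mu)$, at cost $M\theta_\mu/d$ by (15).
3. Replace $\mathcal R_\mu(\hat\beta_\mu)$ by $\hat r_\mu$, at cost $Mt_\mu d^{-1/2}$ by (17) and (18).
4. Replace $Q_\mu$ by $Q$ in $\mathbb E_\mu\psi=\operatorname{Tr}(\Lambda_\mu^\circ G^\circ TQ_\mu)/n$, at cost $Mt_\mu/d$ by (13).

Each cost averages to $O_\prec(Md^{-1/2})$. What remains is $\mathbb E'\operatorname{Tr}(A'Q)/n$, with
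$$A'=\Big(\operatorname{avg}\frac{\hat r_\mu\Lambda^\circ_\mu}{b_\mu^2}\Big)G^\circ T,\qquad\|A'\|\prec Md,\qquad\|A'\|_*\prec Mn.$$
Apply Lemma 6 to the positive and negative parts of $(A'+A'^\top)/2M$. This replaces $Q$ by $G^\circ$ at cost $M/d$, leaving $\operatorname{Tr}(TV^\circ(\hat r))$. Together with (18), this proves (16). ∎

## Appendix E: Proof of the ICL Error Formula

Since $\|\hat\beta\|\prec1$ and $\|T\|\prec d$, the hypothesis of Lemma 8 holds with $M=d$. Apply (16) to each $\mathcal R_\nu$ and take $\mathbb E'$:
$$\big((I-\mathcal A^\circ(b))\hat r\big)_\nu=\mathcal R_\nu(\beta^\circ)+O_\prec(Md^{-1/2}). \tag{19}$$
Lemmas 2 and 7 give $\hat r_\nu\prec1+Md^{-1/2}$. By (16), every risk then satisfies $\mathcal R(\hat\beta)\prec1+Md^{-1/2}$. We may therefore take $M=\sqrt d$, and after a second round, $M=1$.

By Lemma 7, $r$ also satisfies (19) with $M=1$. Lemma 2 gives $\hat r_\nu-r_\nu\prec d^{-1/2}$. Substitute this in (16) for the test risk and apply Lemma 7. This proves (4), and with Lemma 3 completes the proof of Result 1. ∎

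## Appendix F: Gaussian Task Pools

Here $\approx$ means equality up to $O_\prec(d^{-c'})$, for some $c'>0$ depending only on $c$. Let $R=k^{-1}\sum t_jt_j^\top$ and $v=\rho+\operatorname{tr}[\Sigma C]$. By (T1), $v_\mu\approx v$ for every context, and Result 1 applies conditionally on the tasks.

*The Wishart resolvent.* For deterministic $D\asymp I$, put $\mathsf F=(R+D)^{-1}$. Define $A,F,F[\Theta]$ as in Section III C, with $D$ in place of $s\Sigma^{-1}+\nu_i\Sigma^{-2}$. For a deterministic unit vector $x$ and symmetric $\Theta$ with $\|\Theta\|\prec1$,
$$x^\top\mathsf Fx\approx x^\top Fx,\qquad x^\top\mathsf F\Theta\mathsf Fx\approx x^\top F[\Theta]x, \tag{20}$$
$$t_j^\top\mathsf Ft_j/d\approx\operatorname{tr}[R\mathsf F],\qquad t_j^\top\mathsf F\Theta\mathsf Ft_j/d\approx\operatorname{tr}[R\mathsf F\Theta\mathsf F]. \tag{21}$$
Estimates of this kind are standard. We include a proof because $\|C\|$ may diverge.

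Let $\mathsf F^{(j)}$ omit $t_j$. By (6), both $\mathsf F$ and $\mathsf F^{(j)}$ are $\prec(C+I)^{-1}$. For deterministic $x$ with $xx^\top\preceq C+I$, omitting $t_j$ changes $x^\top\mathsf Fx$ by $O_\prec(1/k)$. By (T3), this form concentrates within $d^{-1/2}$. Averaging over the columns of $C^{1/2}$, so does $\operatorname{tr}[C\mathsf F]$. Then (T1) gives
$$(1+t_j^\top\mathsf F^{(j)}t_j/k)^{-1}=\hat A+O_\prec(d^{-1/2}),\qquad\hat A^{-1}=1+\mathbb E\operatorname{tr}[C\mathsf F]/\kappa.$$
With $\hat F=(\hat AC+D)^{-1}$,
$$\hat F-\mathsf F=\frac1k\sum_j\Big[\frac{\mathsf F^{(j)}t_jt_j^\top}{1+t_j^\top\mathsf F^{(j)}t_j/k}-\hat A\,\mathsf FC\Big]\hat F.$$
Replacing the denominators by $\hat A^{-1}$, and $\mathsf F$ by $\mathsf F^{(j)}$ on the right, gives $x^\top(\mathbb E\mathsf F-\hat F)x\prec d^{-1/2}$.

Thus $\hat A$ solves $A+A\operatorname{tr}[C(AC+D)^{-1}]/\kappa=1$ up to $O_\prec(d^{-1/2})$. The left side has slope at least one, so $\hat A-A\prec d^{-1/2}$. This proves the first part of (20).

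Under $D\mapsto D+t\Theta$, the derivatives of $\mathsf F$ and $F$ are $-\mathsf F\Theta\mathsf F$ and $-F[\Theta]$. Their second derivatives have norm $\prec1$, because $F\prec(C+I)^{-1}$ and the denominator in $F[\Theta]$ is at least $\kappa$. A difference quotient with step $d^{-1/4}$ proves the second part.

By Sherman–Morrison and (T1), the left sides of (21) are $\approx A\operatorname{tr}[C\mathsf F]$ and $\approx A^2\operatorname{tr}[C\mathsf F\Theta\mathsf F]$ for every $j$. They are therefore close to their averages over $j$, which proves (21).

*The scalar equation.* The function $\mathrm{df}_1$ is continuous in $\tilde\lambda$, with $0\le1-\mathrm{df}_1\prec\tilde\lambda$ and $0\le\mathrm{df}_1\prec1/\tilde\lambda$. Hence $\lambda_1/a+\mathrm{df}_1/\tau=1$ has a positive solution, and every such solution has $a\asymp1$. We now evaluate the right sides of (2) and (3) at the constant weight $a$ and a constant $r$.

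*Replacing the batch by the pool.* Let
$$B_*=\frac1k\sum_j(\Sigma t_j,v)(\Sigma t_j,v)^\top+(s\Sigma\oplus0),\qquad H(\nu)=(B_*+\nu I)^{-1}.$$
The pool mean $\bar t$ has norm $\prec1$, so $I\prec B_*$. Each task occurs $(n/k)(1+O_\prec(d^{-1/2}))$ times. By (1) and $\mathbb E[hg^\top]=-\Gamma_0\operatorname{Cov}g$, in operator norm,
$$B_*^{-1/2}\bar BB_*^{-1/2}\approx I,\qquad\big(\operatorname{avg}\mathbb E[h_\mu g_\mu^\top]+[sI\ \ 0]\big)B_*^{-1/2}\approx0.$$
By Lemma 5(c), we may therefore use
$$G=\sum_iu_iu_i^\top\otimes\frac a{\varsigma_i}H(\nu_i),\qquad u_i^\top(\bar\Gamma-\Gamma_0)=-\varsigma_i\sigma_i\,(u_i,0)^\top H(\nu_i).$$

*Reducing the number of resolvents.* Round each argument $\nu_i$ to a point $\nu_i'$ on a grid of mesh $\eta=d^{-c''}$. For any smooth vector function $x(\nu)$, the Cauchy–Schwarz and Bessel inequalities give
$$\sum_i\big(u_i^\top(x(\nu_i)-x(\nu_i'))\big)^2\le\eta\int\|x'(\nu)\|^2d\nu. \tag{22}$$
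With $x(\nu)=H(\nu)g/\sqrt d$, this shows that rounding changes the errors of $\bar\Gamma$ by $O_\prec(\sqrt\eta)$. The trace terms are averages of Lipschitz functions of the $\nu_i$. Only $O_\prec(1/\eta)$ resolvents remain, so for small $c''$ their errors can be summed.

*Removing the last coordinate.* With $D=s\Sigma^{-1}+\nu\Sigma^{-2}$, block inversion gives
$$H(\nu)=(\Sigma^{-1}\mathsf F\Sigma^{-1}\oplus0)+\frac{\psi\psi^\top}{\psi^\top(B_*+\nu I)\psi},\qquad\psi=(-v\Sigma^{-1}\mathsf F\bar t,\ 1).$$
Independent sign changes of the $t_j$ preserve both $R$ and the law of the pool. Hoeffding's inequality therefore gives, for fixed $w$ and also for $w=t_j$,
$$\bar t^{\,\top}\mathsf Fw\prec(w^\top\mathsf FR\mathsf Fw/k)^{1/2}\prec\|w\|/\sqrt d.$$
So $\psi^\top B'\psi\prec1$ for $B'\in\{B_\mu,B_{\rm test},B_*\}$, while the denominator above is $\asymp1$. The rank-one term thus changes $\operatorname{Tr}(B'H)$, $\|B'^{1/2}H\|_F$ and $\|B'^{1/2}HB_*^{1/2}\|_F$ by $O_\prec(1)$. These enter the formulas divided by $d$, $\sqrt d$ and $\sqrt d$, so the term can be dropped.

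*Evaluation.* Let $\mathsf F_i$ be $\mathsf F$ at $\nu_i'$, and put
$$\mathsf U_i=\mathsf F_i(R+s\Sigma^{-1})\mathsf F_i=\mathsf F_i-\nu_i'\mathsf F_i\Sigma^{-2}\mathsf F_i.$$
For a pretraining context take $(C',s')=(t_jt_j^\top,s)$, and for the test take $(C_{\rm test},s_{\rm test})$. Let $\Lambda'$ and $\mathcal E'$ be the corresponding covariance and error, and put $\Xi=C'+s'\Sigma^{-1}$. Substitution gives
$$\frac{\operatorname{Tr}(\Lambda'G)}n\approx\frac a\tau\operatorname{avg}_i\operatorname{tr}[\Xi\mathsf F_i],\qquad\operatorname{Tr}(\Lambda'V)\approx\frac r\tau\operatorname{avg}_i\operatorname{tr}[\Xi\mathsf U_i],$$
$$\mathcal E'(\bar\Gamma)\approx\rho+s'\big(1-2\operatorname{avg}_i\sigma_iu_i^\top\mathsf F_iu_i\big)+\sum_i\varsigma_i\sigma_i^2\operatorname{tr}[\Xi\mathsf F_iu_iu_i^\top\mathsf F_i].$$

Group the last sum by grid point, so that each group has the form $\operatorname{tr}[\Xi\mathsf F\Theta\mathsf F]$ with $\|\Theta\|\prec1$. For a pretraining context, (21) replaces $t_jt_j^\top$ by $R$. The identity $R+s\Sigma^{-1}=\mathsf F_i^{-1}-\nu_i'\Sigma^{-2}$ then eliminates $R$. Now apply (20), and undo the rounding using (22) with $x(\nu)=F(\nu)x$.

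For pretraining contexts the three expressions become $a\,\mathrm{df}_1/\tau$, $r\,\mathrm{df}_2/\tau$ and the numerator of $q$. Lemma 2 therefore gives $a_\mu\approx a$, $\tau-\mathrm{df}_2\asymp1$ and $r_\mu\approx\tau q$. For the test, the sum of the last two expressions is the formula in Corollary 1. ∎

## Appendix G: A Rank-One Task Pool

Here $w_\mu=\sqrt{cd}\,\zeta_\mu u$, and the assumptions hold with $K_0=3$ with probability tending to one. Split $\mathbb R^{d+1}$ into the plane spanned by $(u,0)$ and $\mathbf e$, and its complement. All $B_\mu$ and $B_{\rm test}$ respect this splitting.

On the complement, $B_\mu=(v_\mu/\alpha)I$ and $B_{\rm test}=((1+\rho+\alpha)/\alpha+O(1/d))I$. On the plane, $B_\mu,B_{\rm test}\prec\operatorname{diag}(d,1)\prec\bar B$, by concentration of the empirical moments of $(\zeta,\rho+c\zeta^2)$. The plane therefore contributes $O_\prec(1/d)$ to the trace terms in (2)–(4).

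Equation (2) gives $a_\mu=1+xv_\mu+O_\prec(1/d)$, with $x^{-1}=\tau\operatorname{avg}(v_\mu/a_\mu)$. Put $p_\mu=xv_\mu/(1+xv_\mu)$. Then $\operatorname{avg}p_\mu\to1/\tau$, so $x\to x_*$ by monotonicity and the law of large numbers.

The matrix $\Gamma_1=u(u,0)^\top$ has $\mathcal E_\mu(\Gamma_1)=\rho+O_\prec(1/d)$. Since $\bar\Gamma$ minimizes $\operatorname{avg}\mathcal E_\mu/a_\mu$ and $\mathcal E_\mu\ge\rho$,
$$\operatorname{avg}|\mathcal E_\mu(\bar\Gamma)-\rho|\prec1/d,\qquad\|(\bar\Gamma-\Gamma_1)\bar B^{1/2}\|_F\prec1.$$
Hence $\mathcal E_{\rm ICL}(\bar\Gamma)=\mathcal E_{\rm ICL}(\Gamma_1)+o(1)\to1+\rho$.

Let $Y=\tau x^2\operatorname{avg}(r_\mu v_\mu/a_\mu^2)$. Up to $O_\prec(1/d)$, we have $\operatorname{Tr}(\Lambda_\mu V)=v_\mu Y$ and $\operatorname{Tr}(\Lambda_{\rm test}V)=(1+\rho+\alpha)Y$. Equation (3) becomes
$$Y\big(1-\tau\operatorname{avg}p_\mu^2\big)=\rho x\,\tau\operatorname{avg}p_\mu(1-p_\mu)+o(1).$$
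The factors $1-\tau\operatorname{avg}p_\mu^2$ and $\tau\operatorname{avg}p_\mu(1-p_\mu)$ have the same positive limit. So $Y\to\rho x_*$, which proves Corollary 2. ∎

For comparison, the formula of [1] has $F_\kappa=I/s$ and $F_\kappa'=-I/s^2$ on $u^\perp$, and $q\to\rho/(\tau-1)$. Its limit is $1+\rho+(1+s_{\rm test})\rho/((\tau-1)s)$, as stated in Section IV A.

## Appendix H: Ordering of Eigenvalues

*Integral representations.* By the Marchenko–Pastur theorem [13], $\operatorname{tr}[F_\kappa(z)]=\int(t+z)^{-1}d\pi(t)$. Here $\pi$ is a probability measure with mean $c$, supported in $[0,\|C\|(1+\kappa^{-1/2})^2]$. Its companion $\underline\pi=(1-\kappa^{-1})\delta_0+\kappa^{-1}\pi$ is also a probability measure. We have
$$F_\kappa(z)=(A(z)C+zI)^{-1},\qquad A(z)=\int\frac z{t+z}\,d\underline\pi(t).$$
It follows that $A>0$ and $b:=\sigma A'(\sigma)/A(\sigma)\in[0,1]$.

Write $q=N/D$. The definitions give
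$$N=\rho+\int\frac{\sigma^2t+st^2}{(t+\sigma)^2}\,d\pi,\qquad D=\tau-\int\frac{(t+s)^2}{(t+\sigma)^2}\,d\pi\ \ge\ \tilde\lambda\int\frac{t+s}{(t+\sigma)^2}\,d\pi. \tag{23}$$
The inequality uses $\tau\ge\mathrm{df}_1=\int\frac{t+s}{t+\sigma}d\pi$. It is an equality when $\lambda=0$ and $\tau<1$. In all cases $q>0$.

For an eigenvalue $x$ of $C$, put $y=(A(\sigma)x+\sigma)^{-1}\in(0,1/\sigma]$. By (5), the corresponding eigenvalue of $\mathcal K$ is
$$f(y)=qy+(\sigma^2-q\tilde\lambda)\big(by/\sigma+(1-b)y^2\big).$$
Its derivative is
$$f'(y)=q+(\sigma^2-q\tilde\lambda)\frac\theta\sigma,\qquad\theta=b+2(1-b)\sigma y\in[0,2]. \tag{24}$$

*Proof of Result 2(a).* Expression (24) is affine in $\theta$. It equals $q>0$ at $\theta=0$ and $(2\sigma^2-q(\tilde\lambda-s))/\sigma$ at $\theta=2$. So it suffices to prove $q\tilde\lambda\le2\sigma^2$ when $\tilde\lambda>s$, that is, when $\sigma>2s$.

Since $\alpha\le2$, we have $\rho=\alpha s-c\le\int(2s-t)\,d\pi$. For $t\ge0$ and $\sigma\ge2s$,
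$$(2s-t)(t+\sigma)^2+\sigma^2t+st^2=2s\sigma^2+4s\sigma t+(3s-2\sigma)t^2-t^3\le2\sigma^2(s+t).$$
Divide by $(t+\sigma)^2$ and integrate. By (23), $N\le2\sigma^2D/\tilde\lambda$, as required. Thus $f$ increases strictly in $y$, while $y$ decreases strictly in $x$.

*Proof of Result 2(b).* Let $\tau\to0$. Since $\tau=\int\frac{t+s}{t+\sigma}d\pi\ge s/\sigma$, we have $\sigma\to\infty$. Then $\tilde\lambda/\sigma\to1$, $b\to0$ and $\sigma y\to1$, so $\theta\to2$. Equality in (23) gives $q/\sigma\to(\rho+c)/(c+s)$. By (24),
$$\frac{f'(y)}\sigma\longrightarrow2-\frac{\rho+c}{c+s}.$$
The convergence is uniform over $x\in[0,\|C\|]$, at a rate controlled by the stated parameters. Since $s=(\rho+c)/\alpha$, the limit is negative exactly when $\rho(\alpha-2)>c(\alpha+2)$. In that case $f$ decreases strictly in $y$, and so the eigenvalues of $\mathcal K$ increase strictly with those of $C$. ∎
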